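# BLIND IDENTIFICATION OF PULSATILE, SECRETORY AND KINETIC STRUCTURE FROM SPARSE SAMPLES: A METHOD OF LONG PAUSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pituitary hormones are released in bursts at unobserved times, and only noisy, equally spaced blood concentrations are recorded. Probability statements about pulsing, secretion and elimination presuppose that such data can distinguish one physiology from another. We prove that they can, in a model with no parametric form and no bound on the number of pulses between two samples. The law of the data determines the basal level, the error distribution, the continuous-time response to a pulse, and the joint law of all pulse times and masses, up to one scale factor. We assume a stationary generator with boundedly dependent past and future, positive masses, a joint density for interval and mass, and unbounded intervals. The errors are I.I.D. with mean zero. The response is positive and continuous, with a smooth, regularly decaying tail that obeys no linear recurrence. For biexponential elimination and any non-Erlang generalized Gamma waveform, the conditions on the response hold at every sampling frequency, and secretion is also separated from elimination. Consistent estimation from one long record follows on compact, continuously parametrized families. No rate of convergence is claimed.

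*Key words and phrases.* Hormonal secretion, identifiability, blind deconvolution, shot noise, aliasing.

**1. Introduction.** The endocrine axes are driven by bursts of secretion that cannot be watched directly. What is recorded is a blood concentration, assayed at fixed intervals. With that interval as the unit of time, the data have the form

$$Y_k=b+X_k+\xi_k,\qquad X_k=\sum_j M_j\,h(k-T_j),\qquad k\in\mathbb Z. \tag{1.1}$$

Here $b$ is the basal level, $T_j$ and $M_j$ are the pulse times and masses, and $\xi_k$ is assay error. The response $h$ is the secretory waveform convolved with the elimination function. All of these are unknown.

Chattopadhyay, Keenan and Veldhuis [4] construct candidate sets of pulse times, and prove that an alternating sampler converges to a posterior law on those sets and on a finite-dimensional parameter. Other deconvolution methods are given by Veldhuis, Carlson and Johnson [15] and Johnson [12]. Beneath all such methods lies the question of whether even an infinitely long record determines what is being estimated. There are good reasons for doubt. Frequent small pulses resemble basal release, or assay error. A broad burst resembles a cluster of narrow ones. Whatever happens faster than the sampling is aliased.

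We show (Theorem 4.8) that the law of $(Y_k)$ determines every component of (1.1), except that $h$ may be multiplied, and the masses divided, by a constant. The generator must have positive masses, densities and bounded dependence, and must be capable of arbitrarily long pauses. The response must be positive and continuous, with a regular, nondegenerate tail. The errors must be I.I.D. and centered. Section 3 gives the precise conditions. None of them bounds the pulse frequency, so there may be a hundred pulses between consecutive samples.

The closest results that we know each treat part of this problem. Ilhe, Moulines, Roueff and Souloumiac [11] estimate the mass law from low-frequency samples for Poisson times and an exponential response. Belomestny, Panov and Woerner [2] treat Lévy input with a specified kernel. Lii and Rosenblatt [14] identify an unknown filter with I.I.D. input in discrete time. The sampling theorems of Vetterli, Marziliano and Blu [16] and Bernstein and Fernandez-Granda [3] recover individual pulses, but require a known response and at least two samples per pulse. We know of no earlier theorem that identifies an unknown continuous-time response together with an unknown non-Poisson generator from arbitrarily sparse samples, even without error.

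The proof has four steps. Positivity removes the assay error. Conditioning on a very low concentration then erases the past. Next, a dimension count shows that a few pulses followed by a pause cannot be imitated by many pulses of another shape, which determines $h$ up to a periodic distortion of time and mass. Finally, a long pause reveals the pulses that precede it, which determines the generator and removes the distortion.

In the next section we describe the physiology behind the assumptions.

**2. Physiological basis of the assumptions.** A gland cannot withdraw hormone, so masses are positive. Hormone accumulates between pulses, so we allow a mass to depend on the preceding interval through an arbitrary joint density. The usual interval laws (Weibull, Gamma, lognormal) give positive probability to pauses of any length. We need nothing about how small that probability is. Successive intervals and masses may be dependent, since the regularity of pulsing is itself of clinical interest.

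Elimination proceeds at a finite rate, so the concentration above basal cannot fall by more than a fixed factor between samples. A burst also tapers off rather than stopping, and so leaves a faint trace of its exact onset time in all later samples. These properties are formulated below.

**3. Nonparametric concentration model.**

3.1. *The pulse generator.* Let $W_j=(G_j,M_j)\in(0,\infty)^2$, $j\in\mathbb Z$, be a stationary sequence with law $Q$. The interval $G_j$ precedes the pulse of mass $M_j$. Write $F$ for the law of one pair and $(G,M)$ for a generic pair with that law. We assume:

(G1) $F$ has a density and finite means, and $P(G>x)>0$ for every $x$.

(G2) For some $C$, the conditional law of $(W_j)_{j\ge1}$ given $(W_j)_{j\le0}$ lies between $C^{-1}$ and $C$ times its unconditional law.

Condition (G2) holds for I.I.D. pairs (a renewal generator). It also holds for Markov chains whose transition density is within constant factors of the stationary density.

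The time-stationary train $\mu=\sum_jM_j\delta_{T_j}$ has $T_j-T_{j-1}=G_j$ and $T_0\le0<T_1$. It is obtained by weighting $Q$ by $G_1/\mathbb EG$ and placing the origin uniformly in the interval $G_1$ (Daley and Vere-Jones [5], Chapter 13). The weight involves only $W_1$. Hence, for $j\ge1$,

$$C^{-1}Q\big((W_i)_{i>j}\in\cdot\big)\le P\big((W_i)_{i>j}\in\cdot\mid (T_i,M_i)_{i\le j}\big)\le C\,Q\big((W_i)_{i>j}\in\cdot\big).\tag{3.1}$$

By iteration, the next $q$ pairs have conditional law within a factor $C^q$ of $F^{\otimes q}$.

3.2. *The response and the data.* Let $D$ denote differentiation. We assume:

(K1) $h$ is continuous and integrable, zero on $(-\infty,0]$ and positive on $(0,\infty)$. For some $C$, we have $h(t)\le Ch(t+1)$ for all $t$, and $h(s)\le Ch(t)$ for $s\ge t\ge1$.

(K2) $h$ is $C^\infty$ on $(L_0-1,\infty)$ for some integer $L_0\ge1$. If $t_1,\dots,t_p$ are distinct reals and $P_1,\dots,P_p$ are nonzero polynomials, then $\sum_i(P_i(D)h)(k-t_i)\ne0$ for infinitely many positive integers $k$.

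On a bounded interval these conditions ask only for continuity and positivity. We call $\gamma(t)=(h(k-t))_{k\in\mathbb Z}$ the *footprint* of a pulse at $t$. By (K2), footprints at distinct times are linearly independent. For a measure $\nu$ we write $h*\nu(k)=\int h(k-t)\,\nu(dt)$.

The errors $\xi_k$ are I.I.D. with mean zero, are independent of $\mu$, and are otherwise arbitrary. A choice of $b$, $h$, $Q$ and error law satisfying all of these conditions is an *admissible structure*. The series in (1.1) converges, since $\mathbb EX_k=(\mathbb EM/\mathbb EG)\int h$.

**4. Justification of the identification.** Throughout this section, two admissible structures give the same law to $(Y_k)$. The second is marked by tildes. Constants $C$ may change from line to line, but never depend on the level $\epsilon$ used below.

The first lemma uses dependence between coordinates to remove unknown noise, an idea found in Kotlarski [13] and in Gassiat, Le Corff and Lehéricy [9]. Here positivity takes the place of their analytic hypotheses.

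LEMMA 4.1. For every $\epsilon>0$, $P(X_0<\epsilon)>0$. Moreover $b=\tilde b$, the error laws agree, and $(X_k)$ and $(\tilde X_k)$ have the same law.

*Proof.* Under $Q$, with $T_0=0$, put $R(x)=\sum_{j\le0}M_jh(x-T_j)$. By the construction of $\mu$ and (G2), for $g\ge0$,

$$\mathbb Eg(X_0)\ge C^{-1}\int_0^\infty P(G>x)\,\mathbb E_Q\,g(R(x))\,dx .$$

Taking $g(y)=y$ shows that $R(x_0)<\infty$ a.s. for some $x_0\ge1$. By (K1) and dominated convergence, $R(x)\to0$ as $x\to\infty$. Taking $g=1_{[0,\epsilon)}$ gives the first claim.

A characteristic function of a law on $[0,\infty)$ extends holomorphically to the upper half-plane. By the reflection principle, it is determined by its values on an interval and cannot vanish on an interval. Arguing one variable at a time, a law on $[0,\infty)^n$ is determined by its characteristic function near the origin.

Near the origin, divide the characteristic function of $(Y_0,Y_1)$ by the product of its marginals. The contribution of $b+\xi_k$ cancels. Cross-multiplying the resulting identity for the two structures gives an equality, near the origin, of the characteristic functions of two laws on $[0,\infty)^2$. These laws therefore agree, and so do their Laplace transforms. It follows that

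$$\frac{\mathbb E\,e^{-sX_0-s'X_1}}{\mathbb E\,e^{-sX_0}\;\mathbb E\,e^{-s'X_1}},\qquad s,s'\ge0,$$

is the same for both structures.

Let $s'\to\infty$. Under the normalized weight $e^{-s'X_1}$, the variable $X_1$ tends in probability to its essential infimum, which is zero. So does $X_0$, because $X_0\le CX_1$ by (K1). The ratio thus tends to $1/\mathbb Ee^{-sX_0}$, and $X_0$ and $\tilde X_0$ have the same law.

Their characteristic function is nonzero on a dense set, so $b+\xi_0$ and $\tilde b+\tilde\xi_0$ have the same law. Taking means gives $b=\tilde b$. Finally, the characteristic functions of $(X_1,\dots,X_n)$ and $(\tilde X_1,\dots,\tilde X_n)$ agree near the origin, hence everywhere. □

We next need estimates for a bounded number of pulses that hold however large the masses are and however close the times. As in Batenkov and Yomdin [1], colliding times are handled by divided differences. Let $\Sigma(p,l)$ be the set of signed measures on $[0,l]$ with at most $p$ atoms.

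LEMMA 4.2. For positive integers $p,l$ there is an integer $N(p,l)\ge l+L_0$ such that the following hold for $n\ge N(p,l)$ and $I=\{l+L_0,\dots,n\}$.

(i) For all $\sigma\in\Sigma(p,l)$ and smooth $g$,
$$\Big|\int g\,d\sigma\Big|\le C\,\|g\|_{C^{p-1}[0,l]}\,\max_{k\in I}|h*\sigma(k)| .$$

(ii) For each $R$ and $0<\eta<1$, the vectors $(h*\sigma)|_I$ of norm at most $R$, with $\sigma\in\Sigma(p,l)$, can be covered by $C_R\,\eta^{-2p}$ balls of radius $\eta$.

*Proof.* By Newton's formula, $\int g\,d\sigma=\sum_{j=1}^pc_j\,g[t_1,\dots,t_j]$ for some $t\in[0,l]^p$ and $c\in\mathbb R^p$. The divided differences extend smoothly to coincident nodes and are bounded by $\|g\|_{C^{p-1}}$ (de Boor [6]). At every $t$ they are combinations of values and derivatives of $g$ at the nodes. They are linearly independent, as is seen by applying them to monomials.

By (K2), the matrix with entries $h(k-\cdot)[t_1,\dots,t_j]$, $k\ge l+L_0$, $j\le p$, has rank $p$ for every $t$. By compactness, finitely many rows suffice for all $t$, and their least singular value is bounded below. Thus $|c|\le C\max_I|h*\sigma|$, which proves (i). The set in (ii) lies in a Lipschitz image of a bounded set of pairs $(t,c)\in\mathbb R^{2p}$. □

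We choose $L_0$ and $N$ to serve for both responses, with $N$ nondecreasing in $p$. Taking $g=h(k-\cdot)$ in (i) gives, for every integer $k\ge1$,

$$|h*\sigma(k)|\le C_k\max_{1\le k'\le N(p,l)}|h*\sigma(k')|,\qquad\sigma\in\Sigma(p,l).\tag{4.1}$$

By Lemma 4.1 we may construct $\mu$ and $\tilde\mu$ on one probability space with $X_k=\tilde X_k$ for all $k$. Put

$$P_\epsilon=P(\,\cdot\mid X_0<\epsilon).$$

In either train, the conditioning event depends only on pulses before time zero. Therefore (3.1) holds under $P_\epsilon$, for each train separately. Tightness and $o(1)$ will refer to $P_\epsilon$ as $\epsilon\to0$.

Call a pulse *regular* if its index is at least 2. For fixed $j\ge2$, (3.1) shows that $G_j$, $M_j$, their reciprocals, and $1/\operatorname{dist}(T_j,\mathbb Z)$ are tight. No such control is available for $M_1$, which may be very large after a long pause.

Let $T_*$ be the first pulse time of $\mu$ after $-1$, and put $\tau=\max(\lfloor T_*\rfloor-1,\,-1)$.

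LEMMA 4.3. (i) The pulses of either train at times up to $\tau$ contribute at most $C\epsilon$ to each $X_k$ with $k>\tau$. (ii) With probability $1-o(1)$, each train has at most one pulse in $(-1,0]$, and $\tilde T_2>\tau$. (iii) $T_1-\tau$ and $\tilde T_1-\tau$ are tight.

*Proof.* By (K1), the pulses of either train up to time $m-1$ contribute at most $CX_m$ to each $X_k$ with $k\ge m$. Taking $m=0$ gives $X_k\le C\epsilon$ for $0\le k\le\tau+1$. Taking $m=\tau+1$ then gives (i).

Suppose that $T_*\le0$, and condition on the pulses up to and including $T_*$. The conditional $P$-probability of $\{X_0<\epsilon\}$ is either zero or at least $C^{-1}P(G>1)$, since a next interval longer than one adds nothing to $X_0$. So under $P_\epsilon$ the next pair has conditional law at most $CF$. A second pulse in $(-1,0]$ requires $G\le-T_*$ and $Mh(-T_*-G)<\epsilon$. The $F$-probability of this tends to zero uniformly in $T_*$, because $G$ has a density and $h$ is bounded below on $[\eta,1]$ for each $\eta>0$. This proves the first part of (ii), and shows that $T_1-T_*$ is tight. The same argument applies to $\tilde\mu$.

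At $k=\lceil\tilde T_2\rceil+1$ we have $X_k\ge\tilde M_2\min_{[1,2]}\tilde h$, which exceeds $C\epsilon$ with probability $1-o(1)$. Then $k>\tau+1$, so $\tilde T_2>\tau$. Similarly $X_k>C\epsilon$ at $k=\lceil T_2\rceil+1$ with probability $1-o(1)$, which forces $\tilde T_*<T_2+2$. Since $0<T_*-\tau<2$, (iii) follows. □

The next lemma is the dimension count. Let

$$\mathcal E(j,l,n)=\{T_j\le\tau+l,\ T_{j+1}>\tau+n\}.$$

LEMMA 4.4. Let $j\ge1$, $K=4j+6$ and $n\ge N(K,l)$. Then

$$P_\epsilon\big(\mathcal E(j,l,n)\cap\{\tilde T_K\le\tau+l\}\big)\to0 .$$

Thus on $\mathcal E(j,l,n)$, outside probability $o(1)$, the pulses of $\tilde\mu$ in $(\tau,\tau+l]$ are among the $K$ pulses with indices $0,\dots,K-1$.

*Proof.* Put $p=j+1$ and $q=4p+1=K-1$, and take $I$ as in Lemma 4.2. By Lemma 4.3(iii) it suffices to work on the event $\tau=\hat\tau$, where $\hat\tau=\lfloor\tilde T_1\rfloor-d$ and $d$ is a fixed integer. Let $\Gamma$ be the set of vectors $(h*\nu)|_I$ with $\nu\in\Sigma(p,l)$. On the event in question, outside probability $o(1)$,

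$$\tilde T_2,\dots,\tilde T_{q+1}\in\hat\tau+[0,l],\qquad \operatorname{dist}\big((X_{\hat\tau+k})_{k\in I},\,\Gamma\big)\le C\epsilon .\tag{4.2}$$

This is a condition on $\tilde\mu$ alone. By (3.1), at the cost of a constant factor we may compute its probability as though $\tilde W_2,\dots,\tilde W_{q+1}$ were I.I.D. and independent of the earlier pulses and the later pairs.

Let $w=(\tilde M_2,\dots,\tilde M_{q+1})$. After discarding an event whose probability is small for large $R$, we may assume that the $q$ intervals exceed $1/R$, that $|w|\le R$, and that the conditional density of the masses given the intervals is at most $R$ at $w$.

Condition on everything except $w$. The vector in (4.2) is then $x+Aw$, where $A$ has bounded entries. Applying Lemma 4.2(i) to $\tilde h$ and to bump functions gives $|Ay|\ge c_R|y|$ for all $y$, with $c_R>0$.

If $w$ and $w'$ both satisfy these conditions and (4.2), then $A(w-w')$ is within $C\epsilon$ of a bounded vector $(h*\sigma)|_I$ with $\sigma\in\Sigma(2p,l)$. The possibly large vector $x$ has cancelled. By Lemma 4.2(ii), the set of such $w$ is covered by $O(\epsilon^{-4p})$ sets of diameter $O(\epsilon)$. Its volume in $\mathbb R^q$ is therefore $O(\epsilon)$, and so is its conditional probability. Let $\epsilon\to0$ and then $R\to\infty$. □

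We can now compare the two responses. The use of isolated pulses as extreme rays of a cone is akin to the separability idea of Donoho and Stodden [7].

LEMMA 4.5. There are an increasing diffeomorphism $\phi$ of $\mathbb R$, fixing the integers and satisfying $\phi(s+1)=\phi(s)+1$, and a positive continuous function $c$ of period one, such that

$$\tilde\gamma(s)=c(s)\,\gamma(\phi(s)),\qquad s\in\mathbb R .$$

*Proof.* **Step 1 (Approximation).** Let $\mathcal W$ be the support of $F$ in $(0,\infty)^2$. For $z=((g_2,m_2),\dots,(g_j,m_j))\in\mathcal W^{j-1}$ and $v\ge0$, put

$$\nu(v,z)=\sum_{r=2}^jm_r\,\delta_{v+g_2+\dots+g_r}.$$

We claim that there are $v\ge0$ and sequences $x^{(i)}=(x^{(i)}_k)_{k\ge1}$ with the following property. For every $j$ and $z$ there are nonnegative measures $\tilde\nu_i$ on $[0,\infty)$, each with at most $4j+6$ atoms, such that

$$x^{(i)}_k+h*\nu(v,z)(k)-\tilde h*\tilde\nu_i(k)\to0\quad\text{as }i\to\infty,\text{ for every }k\ge1.\tag{4.3}$$

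Call $(T_r,M_r)_{r\le1}$ the history. Let $x_k$ be its contribution to $X_{\tau+k}$, and let $v=T_1-\tau$. Fix $R$ with $P_\epsilon(v\le R)\ge1/2$ for small $\epsilon$. Fix also $z$, $\eta>0$ and an integer $l>R+\sum g_r+1$.

Consider the event that $(W_2,\dots,W_j)$ lies in a small neighborhood of $z$ and that $G_{j+1}>n=N(4j+6,l)$. Given a history with $v\le R$, this event implies $\mathcal E(j,l,n)$. By (3.1) its conditional probability is bounded below, uniformly in $\epsilon$ and in the history. By Markov's inequality, for all such histories outside a set of probability $o(1)$, it contains an outcome that is not exceptional in Lemmas 4.3 and 4.4. If the neighborhood is small enough, $x+h*\nu(v,z)$ is then within $\eta+C\epsilon$, on $\{1,\dots,l\}$, of some $\tilde h*\tilde\nu$, where $\tilde\nu\ge0$ has at most $4j+6$ atoms in $[0,l]$.

Apply this simultaneously to the first $i$ members of a countable dense set of $z$'s of all lengths, with $\eta=1/i$, $l\ge i$ and $\epsilon$ small. Select one history that serves them all. Along a subsequence the values of $v$ converge. Since $h$ is uniformly continuous, (4.3) follows for all $z$.

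**Step 2 (Isolation of one pulse).** We show that every $\gamma(t)$ is a finite nonnegative combination of footprints $\tilde\gamma(s)$. We shall use a closure property: the nonnegative combinations of at most $K$ footprints, with times above a fixed bound, form a set closed under pointwise convergence. Indeed, along a subsequence, atoms that tend to $+\infty$ may be deleted. The others converge, and their masses are bounded because $\tilde h$ is positive.

The set of first coordinates of $\mathcal W$ is unbounded and has positive Lebesgue measure. Choose $(g^{(u)},m^{(u)})\in\mathcal W$ with $g^{(u)}\to\infty$ and $g^{(u)}$ convergent modulo one. By Steinhaus's theorem, sums of sufficiently many first coordinates fill an interval of length one. We may therefore choose $z$ so that, if $t_0$ is the last atom of $\nu(v,z)$, the times $t^{(u)}=t_0+g^{(u)}$ converge to $t$ modulo one.

In (4.3), let $\tilde\nu_i$ correspond to $z$, and let $\tilde\nu_i^{(u)}$ correspond to $z$ followed by $(g^{(u)},m^{(u)})$. Each has at most $K=4j+10$ atoms. Subtraction gives the pointwise limit

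$$\tilde h*(\tilde\nu_i^{(u)}-\tilde\nu_i)\to m^{(u)}\gamma(t^{(u)}).\tag{4.4}$$

After passing to a subsequence and deleting atoms that tend to infinity, we may assume that all $\tilde\nu_i$ live on $[0,l_0]$ for some integer $l_0$. Put $l_{r+1}=N(2K,l_r)$, and fix any $u$ with $t^{(u)}>l_{K+1}$.

Along a further subsequence, one of the intervals $(l_r,l_{r+1}]$, $0\le r\le K$, contains no atom of $\tilde\nu_i^{(u)}$. Put $\sigma_i=\tilde\nu_i^{(u)}|_{[0,l_r]}-\tilde\nu_i$. By (4.4), $\tilde h*\sigma_i(k)\to0$ for $k\le l_{r+1}$. By (4.1), the same holds for every $k$. Removing $\sigma_i$ from the left side of (4.4) leaves a nonnegative measure. By the closure property, $\gamma(t^{(u)})$ is a nonnegative combination of at most $K$ footprints $\tilde\gamma(s)$.

The times used are at least $\lfloor t^{(u)}\rfloor$, since $\gamma(t^{(u)})$ vanishes at that integer. Translate by integers, let $u\to\infty$, and use the closure property again. This gives the assertion for $\gamma(t)$.

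**Step 3 (Comparison).** By symmetry, $\tilde\gamma(s)$ is a positive combination of finitely many $\gamma(t_i)$. Expand each of these by Step 2. No cancellation is possible, and the footprints of $\tilde h$ are linearly independent. Hence each $\gamma(t_i)$ is a multiple of $\tilde\gamma(s)$. This gives $\tilde\gamma(s)=c(s)\gamma(\phi(s))$ with unique $\phi(s)$ and $c(s)>0$. By symmetry $\phi$ is a bijection, and uniqueness gives the periodicity.

Comparing first nonzero entries gives $\lfloor\phi(s)\rfloor=\lfloor s\rfloor$. If $s_i\to s$, any limit point of $\phi(s_i)$ has footprint proportional to $\tilde\gamma(s)$, and so equals $\phi(s)$. Thus $\phi$ and $c$ are continuous, and $\phi$ is increasing and fixes the integers.

By (K2), for any $s_0$ there are large $k,k'$ such that $h(k-t)/h(k'-t)$ has nonzero derivative at $t=\phi(s_0)$. At $t=\phi(s)$ this ratio equals $\tilde h(k-s)/\tilde h(k'-s)$. So $\phi$ is smooth, and by symmetry so is $\phi^{-1}$. □

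Define a train $\mu'$ by

$$T_j'=\phi(\tilde T_j),\qquad M_j'=c(\tilde T_j)\tilde M_j .$$

Then $h*\mu'=h*\mu$ on the integers. Lemmas 4.3 and 4.4 apply with $\mu'$ in place of $\tilde\mu$, as do the tightness properties of regular pulses. For an integer $L$, let $e_j$ be the indicator of the pause $\{T_{j+1}>\lfloor T_j\rfloor+L\}$, and define $e_j'$ likewise.

LEMMA 4.6. Fix $j\ge5$ and $l$. For all sufficiently large $L$ and every $\eta>0$, the following holds outside probability $o(1)$. If $T_j\le\tau+l$ and $e_j=1$, then for some $d$ with $|d|\le2$ we have $e'_{j+d}=1$, $\lfloor T'_{j+d}\rfloor=\lfloor T_j\rfloor$, and

$$|T'_{i+d}-T_i|\le\eta,\qquad|M'_{i+d}-M_i|\le\eta,\qquad4\le i\le j .$$

The same is true with the two trains exchanged.

*Proof.* Put $K=4j+6$, $l_0=l+1$ and $l_{r+1}=N(2K,l_r)$, and take $L\ge N(K,l_{K+1})$. Measure time from $\tau$. By Lemma 4.4 we may assume that the pulses of $\mu'$ in $(0,l_{K+1}]$ have indices among $0,\dots,K-1$. One of the intervals $(l_r,l_{r+1}]$, $r\le K$, contains none of them.

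Let $\sigma$ be the restriction of $\mu-\mu'$ to $(0,l_r]$. By Lemma 4.3(i), $h*\sigma(k)=O(\epsilon)$ for $1\le k\le l_{r+1}$. Lemma 4.2 and (4.1) then give

$$\Big|\int g\,d\sigma\Big|\le C\epsilon\,\|g\|_{C^{2K}},\qquad h*\sigma(k)=O(\epsilon)\quad(1\le k\le l+L).\tag{4.5}$$

The conclusion becomes stronger as $\eta$ decreases, so we may discard an event whose probability tends to zero with $\eta$, uniformly in $\epsilon$. We thus assume that, in both trains, every regular pulse of index at most $K$ has interval and mass above $5\eta$ and lies more than $\eta$ from the integers.

Test (4.5) with a nonnegative bump of radius $\eta$. For small $\epsilon$, each regular pulse of either train in $(0,l_r]$ must have a *partner* in the other train within distance $\eta$. Distinct regular pulses have distinct partners, in the same order.

The partners of $T_2,T_3,T_4$ have increasing nonnegative indices. So the partner of $T_4$ is regular, with index $4+d\ge2$. The $3+d$ pulses $T_2',\dots,T'_{4+d}$ have distinct partners among $T_0,\dots,T_4$, so $d\le2$.

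For $i\ge4$, a pulse of $\mu'$ strictly between the partners of $T_i$ and $T_{i+1}$ could have no partner. Neither could a pulse in $(0,l_r]$ after the partner of $T_j$. Hence the partner of $T_i$ is $T'_{i+d}$ for $4\le i\le j$, and $T'_{j+d+1}>l_r$. Now test (4.5) with a function equal to one within $\eta$ of $T_i$ and zero beyond distance $2\eta$. This gives $M'_{i+d}-M_i=O(\epsilon)$.

Finally let $k=\lfloor T_j\rfloor+L$. The train $\mu$ has no pulse in $(l_r,k]$. By (4.5), the pulses of $\mu'$ in that interval contribute $O(\epsilon)$ to the sample at $k$. If $T'_{j+d+1}\le k$, this pulse alone would contribute at least $5\eta\min_{[\eta,l+L]}h$. So $T'_{j+d+1}>k$. Since $T_j$ is more than $\eta$ from the integers, $\lfloor T'_{j+d}\rfloor=\lfloor T_j\rfloor$, and $e'_{j+d}=1$.

Lemmas 4.3 and 4.4 hold with the structures exchanged, which gives the last assertion. □

Let $U_j=T_j \bmod 1$ be the *phase* of a pulse, and put $V_j=(U_j,G_j,M_j)$. Let $\Pi$ be the law of $(V_j)$ when $(W_j)$ has law $Q$ and $U_0$ is independent and uniform. This law is stationary.

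LEMMA 4.7. (i) $\Pi$ is ergodic. (ii) The laws of $(U_2,W_3,W_4,\dots)$ under the measures $P_\epsilon$ have uniformly integrable densities with respect to the corresponding law under $\Pi$. (iii) There is $c_0>0$ such that, for all large $j$ and all $\epsilon$, the density of $U_j$ under $P_\epsilon$ is at least $c_0$.

*Proof.* For (i) we use Hopf's argument. By the forward and backward ergodic theorems, a bounded invariant function is a.s. a function of $(U_0,(W_j)_{j\ge1})$, and also a function of $(U_0,(W_j)_{j\le0})$. By (G2), the joint law of past and future is equivalent to a product law. The function therefore has the form $f(U_0)$, with $f(U_0+G_1)=f(U_0)$ a.s. Since $G$ has a density, all nonconstant Fourier coefficients of $f$ vanish.

By (3.1), the density in (ii) is at most a constant times a mixture of translates of the density of $G \bmod 1$. These mixtures are uniformly integrable.

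For (iii), the convolution of two densities is bounded below on some interval. So a fixed convolution power of the density of $G$ is bounded below on an interval of length one. Now apply (3.1) to the corresponding number of intervals preceding $T_j$. □

THEOREM 4.8. Suppose that two admissible structures give the same law to $(Y_k)$. Then $b=\tilde b$, the error laws are equal, and there is a constant $c>0$ such that

$$\tilde h(t)=c\,h(t)\ \text{ for all real }t,\qquad(\tilde G_j,\,c\tilde M_j)_{j\in\mathbb Z}\ \text{ under }\tilde Q\text{ has law }Q .$$

*Proof.* The first two assertions are in Lemma 4.1. Let $V_j'$ be the phase, interval and mass of the $j$-th pulse of $\mu'$. It is a fixed function of $\tilde V_j$. Let $\Pi'$ be the resulting image of $\tilde\Pi$, which is stationary and ergodic. We prove that $\Pi'=\Pi$.

Suppose not. Then some bounded Lipschitz function $g$ of finitely many consecutive coordinates has mean $1$ under $\Pi$ and mean $-1$ under $\Pi'$. Let $\bar g_j$ be its average over the windows contained in $(V_2,\dots,V_j)$, and define $\bar g_j'$ likewise. By Lemma 4.7(i) and (ii),

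$$\rho_j=\sup_\epsilon\big[P_\epsilon(\bar g_j\le\tfrac12)+P_\epsilon(\bar g_j'\ge-\tfrac12)\big]\to0 .$$

Take $j$ large. Choose $l$ so that $\limsup_{\epsilon\to0}P_\epsilon(T_j>\tau+l)\le1/j$, and so that the same holds with the trains exchanged. Then choose $L$ as in Lemma 4.6.

A pause of this length may be very rare, and much rarer in one structure than in the other. To compensate, define for $0\le u\le1$

$$S(u)=P(G>L-u),\qquad S'(u)=P(\tilde G>L-\phi^{-1}(u)),\qquad\omega=\frac1{S+S'} .$$

These functions are positive and continuous. By (3.1), the conditional mean of $e_j$, given the pulses of $\mu$ up to index $j$, is within a factor $C$ of $S(U_j)$. The same holds for $e_j'$ and $S'(U_j')$. This $C$ does not depend on $j$ or $L$.

For large $j$ and small $\eta$, the conclusion of Lemma 4.6 implies $|\bar g_j-\bar g'_{j+d}|<1$. Since $\eta$ is arbitrary and $\omega$ is bounded and uniformly continuous,

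$$\mathbb E_\epsilon\big[\omega(U_j)e_j;\ T_j\le\tau+l,\ \bar g_j>\tfrac12\big]\le\sum_{|d|\le2}\mathbb E_\epsilon\big[\omega(U'_{j+d})e'_{j+d};\ \bar g'_{j+d}>-\tfrac12\big]+o(1).$$

In each expectation, condition on the pulses of that train before the pause. Since $\omega S\le1$ and $\omega S'\le1$, Lemma 4.7(iii) gives, as $\epsilon\to0$,

$$c_0\int_0^1\omega S\,du\le\rho_j+\frac1j+C^2\sum_{|d|\le2}\rho_{j+d}.$$

Thus $\int\omega S<1/2$ if $j$ is large. Because $\phi$ is a diffeomorphism, Lemma 4.7(iii) also holds for $U_j'$. Exchanging the trains therefore gives $\int\omega S'<1/2$. But $\omega S+\omega S'=1$. This contradiction proves that $\Pi'=\Pi$.

In particular $\phi$ preserves the uniform law on $[0,1]$. Being increasing, it is the identity. Under $\Pi$ the mass is independent of the phase, so $c(u)\,\mathbb E\tilde M=\mathbb EM$ for almost every $u$, and $c$ is constant. Lemma 4.5 now gives $\tilde h=ch$, and $\Pi'=\Pi$ gives the last assertion. □

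Some condition like (K2) is needed. Suppose that $h(k+\frac14)=h(k+\frac34)$ for all integers $k$, and reflect the graph of $h$ on each interval $[k+\frac14,k+\frac34]$. This generally changes $h$. For Poisson times with independent I.I.D. masses it leaves the law of the data unchanged, because the corresponding reflection of the pulse times preserves Lebesgue measure.

**5. Application to secretion and elimination.** In [4] the response is $h=\psi*\kappa$. The waveform $\psi$ is a probability density on $(0,\infty)$, and

$$\kappa(t)=\sum_{i=1}^ra^{(i)}e^{-\alpha_it},\qquad t\ge0,$$

has distinct positive rates and positive weights summing to one. There $r=2$, but we allow any $r$. The waveform used in [4] is the generalized Gamma density

$$\psi_0(t)\propto t^{\beta_1\beta_3-1}e^{-(t/\beta_2)^{\beta_3}} .$$

It is *Erlang* if $\beta_3=1$ and $\beta_1$ is an integer. A change in the sampling interval only rescales $\beta_2$ and the $\alpha_i$.

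Write the Laplace transform of $\kappa$ as $B/A$, where $A(s)=\prod(s+\alpha_i)$. Then $A(D)h=B(D)\psi$ on any open interval of $(0,\infty)$ where $\psi$ is smooth.

RESULT 5.1 (Hardy [10]). Let a real function on a half-line be built from the variable and constants by finitely many arithmetic operations, exponentials and logarithms. For large arguments it is either identically zero or never zero.

LEMMA 5.2. Suppose that $0$ is in the support of $\psi$, and that beyond some point $\psi$ is a positive multiple of a translate of a non-Erlang $\psi_0$. Then $h=\psi*\kappa$ satisfies (K1) and (K2).

*Proof.* Continuity, positivity and integrability are clear, and $h(t+1)\ge e^{-\max\alpha_i}h(t)$. We show that every function $f=\sum_iP_i(D)h(\cdot-t_i)$ as in (K2) is free of zeros for large arguments. This proves (K2). The case $f=Dh$ shows that $h$ is eventually decreasing, which completes (K1).

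If $f$ has arbitrarily large zeros, so does $A(D)f$, by Rolle's theorem applied with the factors $e^{\alpha_it}$. Absorb the translation into the $t_i$. Result 5.1 then gives

$$\sum_i(P_iB)(D)\,\psi_0(t-t_i)=0\tag{5.1}$$

for large $t$. Let $t_p$ be the largest of the $t_i$.

Each $(P_iB)(D)\psi_0$ is $\psi_0$ times a finite sum of real powers. If $\beta_3>1$, this sum is not identically zero, because no nonzero solution of a linear equation with constant coefficients decays faster than every exponential. The ratios $\psi_0(t-t_i)/\psi_0(t-t_p)$, $i\ne p$, decay faster than every power. So the $p$-th term dominates, contradicting (5.1).

If $\beta_3\le1$, then (5.1) holds for all $t>t_p$ by analyticity. The other terms are analytic at $t_p$, so $(P_pB)(D)\psi_0$ extends analytically across zero. Then so does $\psi_0$, since it solves a linear equation with constant coefficients and analytic right side. This forces $\beta_1\beta_3$ and $\beta_3$ to be integers, so that $\psi_0$ is Erlang. □

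The lemma leaves the waveform arbitrary on any bounded interval. It also covers Gaussian bursts truncated at their onset.

LEMMA 5.3. Suppose that $\tilde\psi*\tilde\kappa=c\,\psi*\kappa$, and that either (a) both waveforms have all exponential moments, or (b) both are non-Erlang generalized Gamma densities. Then $c=1$, $\tilde\psi=\psi$ and $\tilde\kappa=\kappa$.

*Proof.* In case (a), the Laplace transform of $\psi$ is entire and is positive on the real axis. The function $B/A$ has $r$ real poles, its $r-1$ zeros lie between them, and $sB(s)/A(s)\to1$. The real zeros and poles of the transform of $h$ therefore determine $\kappa$. Hence $\tilde\kappa=\kappa$ and $\tilde\psi=c\psi$, which forces $c=1$.

In case (b), $(A\tilde B)(D)\tilde\psi=c\,(\tilde AB)(D)\psi$. By the preceding proof, each side is its waveform times a nonzero sum of powers. Comparing logarithms at infinity identifies $\beta_2$ and $\beta_3$. Near zero, $h(t)$ is asymptotic to a positive multiple of $t^{\beta_1\beta_3}$, which identifies $\beta_1$. Thus $\tilde\psi=\psi$ and $\tilde\kappa=c\kappa$. Evaluating at zero gives $c=1$. □

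We now take the stationary form of the model in [4], with basal secretion rate $\beta_0$, so that $b=\beta_0\int\kappa$. The Gaussian masses of that model can be negative, and we condition them to be positive.

THEOREM 5.4. Let the intervals be I.I.D., with any density having finite mean and unbounded support. Given the intervals, let the $M_j$ be independent $N(\eta_0+\eta_1G_j,\sigma_A^2)$ variables conditioned to be positive, with $\sigma_A>0$. Let $\psi$ be a non-Erlang generalized Gamma density, let $\kappa$ be biexponential with $\alpha_1>\alpha_2$, and let the errors be as in Section 3.2. Then, for any fixed sampling interval, the law of the data determines

$$\beta_0,\ \alpha_1,\ \alpha_2,\ a^{(1)},\ \eta_0,\ \eta_1,\ \beta_1,\ \beta_2,\ \beta_3,\ \sigma_A,$$

together with the interval density and the error law.

*Proof.* The structure is admissible by Lemma 5.2. Theorem 4.8 and Lemma 5.3(b) determine $b$, $\psi$, $\kappa$, $F$ and the error law. A normal law conditioned to be positive determines its two parameters, and $G$ is not constant. So $F$ determines $\eta_0$, $\eta_1$ and $\sigma_A$. □

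In particular, the data determine the half-lives, the pulse frequency, the mean mass per pulse, and the long-run basal and total secretion. The weight $a^{(1)}$, which [4] takes from separate experiments, is determined as well. For the waveforms of Lemma 5.2 with $\beta_3>1$, Lemma 5.3(a) separates secretion from elimination nonparametrically, even when the number of exponentials is unknown.

The Erlang exclusion cannot simply be dropped. If $\psi$ is exponential with rate $\alpha_0>\alpha_1$, the transform of $h$ is proportional to $(s+\zeta)/\prod_{i=0}^2(s+\alpha_i)$ with $\alpha_2<\zeta<\alpha_1$. Exchanging $\alpha_0$ and $\alpha_1$, with $\zeta$ fixed, gives a different waveform and elimination function with the same response up to scale.

THEOREM 5.5. Let a compact metric space $\bar\Theta$ parametrize admissible structures, no two of which agree up to the scaling in Theorem 4.8. Suppose that the law $P_\theta$ of $(Y_k)_{k\ge1}$ is weakly continuous in $\theta$. Then:

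(i) There are estimators $\hat\theta_n(Y_1,\dots,Y_n)$ that converge $P_\theta$-a.s. to $\theta$, for every $\theta$.

(ii) For any prior on $\bar\Theta$, the posterior converges weakly to the point mass at $\theta$, $P_\theta$-a.s., for prior-almost every $\theta$.

*Proof.* An event of the train that is invariant under unit translation is a shift-invariant event of $(V_j)$. The law of $(V_j)$ for the stationary train is absolutely continuous with respect to $\Pi$. By Lemma 4.7(i), the event is trivial. Adding independent I.I.D. errors preserves ergodicity, so $(Y_k)$ is ergodic.

Choose continuous functions $f_1,f_2,\dots$, each bounded by one and depending on finitely many coordinates, whose means determine a law. Let $\hat\theta_n$ be a measurable minimizer of

$$\sum_i2^{-i}\,|\bar f_{i,n}-\mathbb E_\theta f_i|,$$

where $\bar f_{i,n}$ is the average of $f_i$ along the record (zero if the record is too short). Almost surely, the criterion converges uniformly to a continuous function. By Theorem 4.8, this limit vanishes only at the true parameter. Compactness gives (i).

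By (i), $\theta$ is a measurable function of the infinite record. Assertion (ii) follows by Doob's martingale argument [8]. □

For renewal generators, the continuity hypothesis holds when $b$ varies continuously, $h$ continuously in $L^1$, the error law weakly, and $F$ in total variation together with its two means. Indeed, replacing $h$ by $h_1$ changes $X_k$ in mean by at most $(\mathbb EM/\mathbb EG)\|h-h_1\|_1$. This allows $h$ to be truncated, and the train on a bounded interval varies continuously in total variation. Theorem 5.5 thus applies to any compact parameter set in Theorem 5.4 with, for example, Weibull intervals and Gaussian errors. The posterior in (ii) integrates over all pulse trains. We make no claim about the posterior restricted to the candidate sets of [4].

**6. Summary.** Equally spaced, noisy concentrations determine the basal level, the error law, and, up to a common scale, the continuous-time response and the law of the pulse generator. This holds under (G1), (G2), (K1) and (K2), with centered I.I.D. errors, however many pulses fall between samples. For non-Erlang generalized Gamma waveforms with multiexponential elimination, the scale is fixed and secretion is separated from elimination.

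The result concerns laws and long records. It does not locate individual pulses in noisy data, and its proof uses rare pauses and gives no rate of convergence. Bounded interpulse intervals, circadian modulation, and responses whose tails are exactly sums of exponentials are not covered.
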